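# The Price of Not Knowing the Frequencies under Local d-Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local $d$-privacy relaxes Local Differential Privacy (LDP) by scaling its guarantee with a metric on the data domain. The mechanism that minimizes the Mean Square Error (MSE) of frequency estimation depends on the true frequencies, which are unknown when it is deployed. Gu, Li, Cao and Xiong named this as an obstacle to their optimization framework, without bounding its cost.**

**In this paper, we determine the worst-case cost for non-interactive mechanisms with finitely many outputs. We score a mechanism at a distribution by the MSE, sampling error included, of the unbiased linear estimator that is best for that distribution. For every metric on $m$ values and every privacy budget, we construct one mechanism that is within a factor $O(m^{2/3})$ of the optimum at all distributions. We then build a metric on which every mechanism loses a factor $\Omega(m^{2/3})$. Mechanisms with as many outputs as inputs, the class used by Gu et al., can be forced to lose $\Omega(m)$. Over finite subsets of $D$-dimensional normed spaces, the worst-case factor is $2^{\Theta(D)}$.**

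## I. Introduction

Local Differential Privacy (LDP) lets a server learn statistics from users who do not trust it, because each record is randomized before it leaves its owner. When records carry a distance, as locations do, local $d$-privacy [2], [3] demands strong indistinguishability only between nearby values. A report can then be useful both by itself and in aggregate.

Gu et al. [1] pursued these two uses together. They cast mechanism design as an optimization over $m\times m$ perturbation matrices, with an objective that combines range query error and the MSE of frequency estimation. They proposed a mechanism defined by linear equations and computed the MSE of its inversion estimator. That MSE is a function of the true frequencies, so the designer cannot evaluate the objective [1, Sec. III-C, challenge (3)]. This obstacle applies to any improvement of their mechanism. How close to the optimum can one get without knowing the frequencies?

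One might expect the loss to be small. The data distribution has little effect on the inversion estimator in the experiments of [1]. Moreover, a mechanism with extra outputs leaves the server free to tune its estimator after collection.

Intuitively, however, a mechanism gains accuracy by letting a group of values share its outputs. Sharing is harmless when the values in a group are about equally close to each user, and it is costly otherwise. The right grouping therefore depends on where the users are.

We call the largest ratio, over all distributions, between a mechanism's error and the optimal error its *price*. Throughout, mechanisms are non-interactive with finitely many outputs. The error at a distribution is the MSE of the best unbiased linear estimator for it, including sampling error. Our contributions are as follows.

(1) For every metric and budget, we give an explicit mechanism with at most $2m+1$ outputs and price $O(m^{2/3})$ (Theorem 1). Its estimator depends on the distribution only through the identity of a most frequent value. A completely fixed estimator gives the same ratio for $\mathrm{MSE}_{\rm freq}+n$, where $\mathrm{MSE}_{\rm freq}$ is the measure of [1] and $n$ is the number of users.

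(2) We prove a matching lower bound (Theorem 2). On one metric, each distribution in a certain family admits an $m\times m$ matrix with $\mathrm{MSE}_{\rm freq}=O(n)$. Yet every single mechanism has $\mathrm{MSE}_{\rm freq}=\Omega(m^{2/3}n)$ on half of the family, even when its estimator is tuned to the true distribution.

(3) We evaluate the price on specific domains. It is at most $2^{O(D)}$ in any $D$-dimensional normed space, and it is $\Omega(m^{0.147})$ on the Hamming cube with $\epsilon=\ln(3/2)$. On a star with a suitable budget, all $m\times m$ matrices have price $\Omega(m)$, while $2m+1$ outputs give constant price.

The constants are explicit but not optimized, so the separations are asymptotic.

## II. Related Work

Frequency estimation under LDP is well understood in the worst case over distributions; see Ye and Barg [4] and the recent exact results of Pan [5]. Under local $d$-privacy, Alvim et al. [6] compared geometric and Laplace noise with randomized response. Xiang et al. [7] optimized additive noise on the histogram encoding, whose error is the same for all data. Imola et al. [8] studied frequency estimation for a clustered metric. These works do not compare one mechanism with the optimum at each distribution on a general metric.

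The closest work in aim concerns local efficiency. Duchi and Ruan [9] developed instance-specific lower bounds under LDP. Steinberger [10], using a three-value example of Hucke, showed that there need not be one LDP mechanism maximizing Fisher information at all parameters. He removed this loss for scalar parameters by a two-step interactive procedure.

A parallel line seeks mechanisms that are optimal for all priors when the loss concerns a single report. They exist for counting queries [11] but not in general [12], [13]. ElSalamouny et al. [14] identified a region of priors on which the tight-constraints mechanism, which coincides with the mechanism of [1], is optimal. To our knowledge, the growth of the ratio studied here has not been bounded before, from above or below.

Several of our tools are known. Orthogonal patterns inside blocks come from Hadamard response [15]. Proposition 2 uses the Chapman–Robbins argument [16]. The expansion of generalized quadrangles is due to Tanner [17], and Appendix B uses the Hájek projection [19].

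## III. Problem Formulation

### A. System Model and Threat Model

Each of $n$ users holds a value in a finite metric space $(\mathcal D,d)$ with $m=|\mathcal D|\ge2$. A *mechanism* is a row-stochastic matrix $\mathbf P=[p_{xy}]$ with rows indexed by $\mathcal D$ and columns indexed by a finite set $\mathcal Y$. It is *square* if $|\mathcal Y|=m$, as in [1]. The mechanism is fixed before collection, and users apply it independently. The untrusted server knows $\mathbf P$ and sees all reports $y_1,\dots,y_n$.

### B. Privacy and Utility Definitions

Fix $\epsilon>0$ and write $e_{xk}=e^{-\epsilon d(x,k)}$. The triangle inequality gives $e_{xj}e_{jk}\le e_{xk}$.

**Definition 1** *(Local $d$-Privacy [2]) A function $f:\mathcal D\to[0,\infty)$ is admissible if $f(x)\ge e_{xj}f(j)$ for all $x,j$. A mechanism satisfies local $d$-privacy, or is private, if all its columns are admissible.*

Constants and the functions $x\mapsto e_{xk}$ are admissible. Maxima and non-negative combinations preserve admissibility. In particular, for every non-empty $T\subseteq\mathcal D$, the function
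$$f_T(x)=\max_{k\in T}e_{xk}$$
is admissible. A non-zero admissible function is positive everywhere, and we ignore zero columns.

For a distribution $\mu$, put $\mu(f)=\sum_x\mu_xf(x)$. Let $\delta_x$ be the unit vector at $x$ and $\|\cdot\|$ the Euclidean norm. We write $\mathbb E_x$ and $\mathbb E_\mu$ for expectation over a report whose input is $x$ or is drawn from $\mu$.

**Definition 2** *(Decoder) A decoder for $\mathbf P$ is a map $v:\mathcal Y\to\mathbb R^{\mathcal D}$ with $\mathbb E_xv=\delta_x$ for every $x$.*

**Utility for fixed data.** A decoder gives the unbiased count estimator $\sum_tv(y_t)$. If the true counts are $n\mu$, its total MSE is $n$ times
$$M(\mathbf P,v,\mu)=\sum_x\mu_x\mathbb E_x\|v-\delta_x\|^2=\mathbb E_\mu\|v\|^2-1.\tag{1}$$
An invertible square matrix has exactly one decoder, the inversion estimator. In that case $nM$ is the quantity $\mathrm{MSE}_{\rm freq}$ of [1, Eq. (20)]. Let $M(\mathbf P,\mu)$ be the minimum of (1) over decoders, or $\infty$ if there is none.

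**Utility for sampled data.** If the values are drawn independently from $\mu$, the best decoder estimates $\mu$ with MSE $R(\mathbf P,\mu)/n$, where
$$R(\mathbf P,\mu)=\min_v\mathbb E_\mu\|v-\mu\|^2=M(\mathbf P,\mu)+1-\|\mu\|^2.\tag{2}$$

### C. Objectives and Challenges

Let $M^*(\mu)$ and $R^*(\mu)$ be the infima of these errors over private mechanisms. They describe a designer who knows $\mu$. Our objective is to minimize
$$\operatorname{price}(\mathbf P)=\sup_\mu\frac{R(\mathbf P,\mu)}{R^*(\mu)}.\tag{3}$$

An upper bound must handle distances at arbitrarily many scales without a formula for $R^*$. A lower bound must defeat a decoder that knows $\mu$ and can discount the outputs that are noisy under it.

## IV. Proposed Data Perturbation Mechanism

### A. Block Mechanism

For each value $k$, define
$$\tau_k=1-\max_{j\ne k}e_{jk},\qquad u_k=\tau_k^{-2}.$$
Let $\Pi$ be a partition of $\mathcal D$ into blocks, and let $T(k)$ be the block containing $k$. Choose weights $w_T>0$ with
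$$\sum_{T\in\Pi}w_Tf_T(x)\le1\qquad(\forall x).\tag{4}$$
With singleton blocks and equality, (4) is the linear system of [1]. Unlike that system, it always has a positive solution.

For a block $T=\{k_1,\dots,k_t\}$ and $i\in\{0,\dots,t\}$, put
$$h_{k_r}(i)=\cos\frac{\pi r(i+1/2)}{t+1}.$$
These are the discrete cosine vectors. Over uniform $i$, they have mean zero, are pairwise orthogonal, and have mean square $1/2$. The *block mechanism* outputs $(T,i)$ with probability
$$p_{x,(T,i)}=\frac{w_T\,g_{T,i}(x)}{2(|T|+1)},\qquad 
g_{T,i}(x)=\begin{cases}1-\tau_x\dfrac{1-h_x(i)}2,&x\in T,\\[4pt] f_T(x),&x\notin T.\end{cases}\tag{5}$$
The remaining probability goes to a null output $\bot$. There are $m+|\Pi|+1$ outputs. Define
$$v_k(T,i)=\frac{8h_k(i)}{w_T\tau_k}\qquad(k\in T),\tag{6}$$
and let $v_k$ vanish on all other outputs.

**Proposition 1** *The block mechanism is private and $v$ is a decoder. For all real coefficients $b_k$ and all distributions $\mu$,*
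$$\mathbb E_\mu\Big(\sum_kb_kv_k\Big)^2\le16\sum_kb_k^2\,\frac{u_k\,\mu(f_{T(k)})}{w_{T(k)}}.\tag{7}$$
*Moreover, for every $a\in\mathcal D$,*
$$R(\mathbf P,\mu)\le32\sum_{k\ne a}\frac{u_k\,\mu(f_{T(k)})}{w_{T(k)}}.\tag{8}$$

*Proof:* Write $g=g_{T,i}$, so that $0<g\le f_T\le1$, and let $j\ne x$. If $x\in T$, then $g(x)\ge1-\tau_x\ge e_{xj}g(j)$. Otherwise $g(x)=f_T(x)\ge e_{xj}f_T(j)\ge e_{xj}g(j)$. Thus $g$ is admissible.

The total probability $\sigma(x)$ of the non-null outputs is admissible, and it is at most $1/2$ by (4). Using $\sigma(j)\ge e_{xj}\sigma(x)$,
$$1-\sigma(x)-e_{xj}(1-\sigma(j))\ge(1-e_{xj})\big(1-(1+e_{xj})\sigma(x)\big)\ge0.$$
So the column of $\bot$ is admissible too.

For $k\in T$, the average of $g_{T,i}(x)h_k(i)$ over $i$ is $\tau_k/4$ if $x=k$ and zero otherwise. Hence $\mathbb E_xv=\delta_x$. By $g\le f_T$ and orthogonality, block $T$ contributes at most
$$\frac{w_T\,\mu(f_T)}2\cdot\frac{64}{w_T^2}\cdot\frac12\sum_{k\in T}b_k^2u_k$$
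to the left side of (7). This proves (7).

Finally, replacing $v_a$ by $1-\sum_{k\ne a}v_k$ gives another decoder $v'$. Since $\mathbb E_\mu v'=\mu$,
$$\mathbb E_\mu\|v'-\mu\|^2\le\mathbb E_\mu\|v'-\delta_a\|^2=\sum_{k\ne a}\mathbb E_\mu v_k^2+\mathbb E_\mu\Big(\sum_{k\ne a}v_k\Big)^2.$$
Applying (7) gives (8). ■

### B. Guarantee for All Distributions

Define
$$S(x)=\sum_{k\ne x}u_ke_{xk},\qquad F(x)=u_x+S(x)=\sum_ku_ke_{xk}.$$
The function $F$ is admissible. If $j$ is a nearest neighbor of $x$, then $u_j\ge u_x$ and $e_{xj}=1-\tau_x$. Thus $S(x)\ge(1-\tau_x)u_x$, which gives
$$e_{xk}u_x\le S(x)\quad(k\ne x),\qquad u_x\le4+2S(x).\tag{9}$$
For the second inequality, distinguish $\tau_x\ge1/2$ from $\tau_x<1/2$.

**Proposition 2** *For every distribution, $M^*(\mu)\ge\frac34\mu(S)$.*

*Proof:* Take any private mechanism with a decoder $v$. Fix $k$, let $j$ be a nearest neighbor of $k$, and put $\tau=\tau_k$. The ratio $\Lambda(y)=p_{jy}/p_{ky}$ lies in $[1-\tau,(1-\tau)^{-1}]$ and satisfies $\mathbb E_k\Lambda=1$. Expanding
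$$\mathbb E_k\big[(\Lambda-1+\tau)\big((1-\tau)^{-1}-\Lambda\big)\big]\ge0$$
gives $\operatorname{Var}_k\Lambda\le\tau^2/(1-\tau)$. Also $\operatorname{Cov}_k(\Lambda,v_k)=\mathbb E_jv_k-\mathbb E_kv_k=-1$. By Cauchy–Schwarz,
$$\mathbb E_kv_k^2\ge1+\frac{1-\tau}{\tau^2}\ge\frac34u_k.$$
Privacy then gives $\mathbb E_xv_k^2\ge\frac34u_ke_{xk}$. Sum over $k\ne x$ and average over $x$. ■

**Lemma 1** *Suppose a block mechanism has $1/w_T\le K$ for all blocks, and*
$$\sum_{k\ne x}\frac{u_kf_{T(k)}(x)}{w_{T(k)}}\le K\,S(x)\qquad(\forall x).\tag{10}$$
*Then its price is at most $128K$. The fixed decoder (6) satisfies $1+M(\mathbf P,v,\mu)\le64K(1+M^*(\mu))$ for every $\mu$.*

*Proof:* By (9), adding the term $k=x$ to the sum in (10) gives at most $K(3S(x)+4)$. Thus (7) yields $\mathbb E_\mu\|v\|^2\le16K(3\mu(S)+4)$, and Proposition 2 proves the second claim.

For the first claim, apply (8) with $a$ a most frequent value. The term $k=x$ is absent when $x=a$, so
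$$R(\mathbf P,\mu)\le32K\big(3\mu(S)+4(1-\mu_a)\big).$$
Since $\|\mu\|^2\le\mu_a$, this is at most $128K\,R^*(\mu)$ by (2) and Proposition 2. ■

Singletons of weight $1/m$ give $K=m$. To do better, we keep singletons only where the domain is sparse and group the other values by the size of $F$.

**Theorem 1** *For every metric on $m$ values and every $\epsilon>0$, there is a private mechanism with at most $2m+1$ outputs such that*
$$\operatorname{price}(\mathbf P)\le1280\,m^{2/3}.$$
*It has a fixed decoder with $1+M(\mathbf P,v,\mu)\le640\,m^{2/3}(1+M^*(\mu))$ for all $\mu$.*

*Proof:* Put $s=16m^{1/3}$. Call $k$ *light* if $F(k)\le su_k$, and *heavy* otherwise. Each light value forms a block of weight $1/(8m^{2/3})$. For each integer $i$, the heavy values with $2^i\le F(k)<2^{i+1}$, if any, form a block $T_i$ of weight $1/8$.

We first check (4). For light $k$, admissibility gives $e_{xk}F(x)\le F(k)\le su_k$. Hence
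$$\sum_{k\text{ light}}e_{xk}^2\le\frac{s}{F(x)}\sum_ku_ke_{xk}=s.$$
By Cauchy–Schwarz, $\sum_{k\text{ light}}e_{xk}\le\sqrt{ms}=4m^{2/3}$. The light blocks therefore contribute at most $1/2$ to (4).

Admissibility of $F$ also gives
$$f_{T_i}(x)\le\min\{1,\;2^{-i}F(x),\;2^{i+1}/F(x)\}.$$
Write $F(x)=\theta2^{i_0}$ with $1\le\theta<2$. Summing separately over $i=i_0$, $i>i_0$ and $i<i_0$, we get $\sum_if_{T_i}(x)\le1+\theta+2/\theta\le4$. So the heavy blocks also contribute at most $1/2$.

We next check (10). Light values contribute at most $8m^{2/3}S(x)$. Every heavy $j$ satisfies
$$e_{xj}F(j)\le2S(x).$$
Indeed, if $j=x$, this follows from $F(x)>2u_x$. If $j\ne x$, the triangle inequality and (9) give
$$e_{xj}F(j)=u_xe_{xj}^2+\sum_{l\ne x}u_le_{xj}e_{jl}\le2S(x).$$
Now take a heavy $k$, and let $j\in T(k)$ be nearest to $x$. Then
$$u_kf_{T(k)}(x)\le\frac{F(k)e_{xj}}s\le\frac{2F(j)e_{xj}}s\le\frac{4S(x)}s.$$
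Heavy values thus contribute at most $32mS(x)/s=2m^{2/3}S(x)$. Lemma 1 applies with $K=10m^{2/3}$. ■

The mechanism can be combined with any private mechanism for range queries. Each user runs the latter with probability $1-\gamma$, runs ours otherwise, and reports which one was used. Range query error increases by at most $\gamma$. Dividing (6) by $\gamma$ gives a decoder for the mixture, and the bounds of Theorem 1 hold with an extra factor $1/\gamma$.

## V. Lower Bound and Error Analysis

**Theorem 2** *For every $m\ge81$ and $\epsilon>0$, there are a metric on $m$ values and a finite family $\mathcal F$ of distributions such that:*

*(a) For each $\mu\in\mathcal F$, some square private mechanism has $M(\mathbf P,\mu)\le11000$.*

*(b) Every private mechanism has $1+M(\mathbf P,\mu)\ge m^{2/3}/40000$ for at least half of the $\mu\in\mathcal F$.*

*Consequently, every private mechanism on this metric has price $\Omega(m^{2/3})$.*

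Since range query error is at most one, the same gap holds for the objective $\alpha\,\mathrm{Error}_{\rm range}+\beta\,\mathrm{MSE}_{\rm freq}$ of [1] whenever $\beta>0$ and $\alpha\le\beta n$. Appendix B extends the lower bound for sampled data to non-linear unbiased estimators and user-specific mechanisms.

### A. The Hard Domain

We use the following classical fact [18, Ch. 3]. For every prime $q$, there is a *generalized quadrangle* with a set $A$ of points and a set $B$ of lines, each of size $N=(q+1)(q^2+1)$. With $\Delta=q+1$, it has these properties:

- Each line has $\Delta$ points, and each point lies on $\Delta$ lines.
- Two points lie on at most one common line.
- A point outside a line is collinear with exactly one point of that line.

Let $q$ be the largest prime with $3(q+1)^3\le m$. Bertrand's postulate and $N=\Delta^3-2\Delta^2+2\Delta$ give
$$\Delta\ge3,\qquad m<24\Delta^3,\qquad \Delta^3/2\le N\le\Delta^3.\tag{11}$$
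For $r\in A$, let $r^\perp$ be the union of the lines through $r$.

The core domain $\mathcal D_0$ consists of $A$, $B$, a copy $r'$ of each point $r$, and a hub $z$. It carries the shortest-path metric of the following edges:

- $z$ is joined to every point by an edge of length 1.
- Each line is joined to its points by edges of length 1.
- Each copy $r'$ is joined to the points of $r^\perp$ by edges of length 2.

Every edge has exactly one endpoint in $A$, and distinct points are at distance 2. So a line is at distance 3 from the points outside it, and $r'$ is at distance 4 from the points outside $r^\perp$. Two lines are at distance 2 if they meet, and 4 otherwise. A copy is at distance at least 3 from every line and every other copy.

Only the product $\epsilon d$ matters, so we take $e^\epsilon=\Delta$ and rescale the metric for any other budget. The remaining $m-3N-1$ values are *padding*. They are attached to $z$ by long edges specified in Appendix A.

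For a point $o$ and a line $L$, let $\mu_{o,L}$ put mass $1/(2\Delta)$ on each line through $o$ and on each copy $r'$ with $r\in L$. These $N^2$ distributions form $\mathcal F$.

The hub holds no users, but its privacy constraints make it expensive to give each point its own output. If points share outputs instead, the users at the copies penalize small groups, and the users at the lines penalize large ones.

### B. Error When the Distribution Is Known

Fix $\mu=\mu_{o,L}$. Partition $\mathcal D_0$ in the following order, omitting values already used and dropping empty blocks.

1. Make singletons of $z$, $o$, the points of $L$, and the $2\Delta$ values in the support of $\mu$.
2. For each line through $o$, make a block of its points.
3. For each $r\in L$, make a block of the points of $r^\perp$.
4. For each line through $o$, make a block of the lines that meet it.
5. Make one block of the remaining copies.

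Each point outside $L$ lies in exactly one set $r^\perp$ with $r\in L$. Each line avoiding $o$ meets exactly one line through $o$. So the blocks cover $\mathcal D_0$, and the distances above give the following bounds.

- Type 1 has at most $3\Delta+2$ values. Support values are at mutual distance at least 2, so $\mu(f_T)\le1/\Delta$.
- Type 2 has at most $\Delta^2$ values. Each block is at distance 1 from one support value and at least 2 from the rest, so $\mu(f_T)\le2/\Delta^2$.
- Types 3–5 have at most $3\Delta^3$ values. Each block is at distance at least 2 from one support value and at least 3 from the rest, so $\mu(f_T)\le2/\Delta^3$.

Therefore $\sum_k\mu(f_{T(k)})\le12$.

There are at most $6\Delta+3\le7\Delta$ blocks. A value lies in one of them and is at distance at least 1 from the others. Hence $\sum_Tf_T(x)\le8$, and the weights $w_T=1/8$ satisfy (4). Also $u_k\le(1-1/\Delta)^{-2}\le9/4$. By (7), the block mechanism on $\mathcal D_0$ has
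$$\mathbb E_\mu\|v\|^2\le W_0:=16\sum_k\frac{u_k\,\mu(f_{T(k)})}{w_{T(k)}}\le3456.\tag{12}$$
Appendix A extends it to a square mechanism on all $m$ values, which proves part (a).

### C. Error When the Distribution Is Unknown

The first lemma holds on any domain. Write $p_y$ for column $y$ of $\mathbf P$.

**Lemma 2** *For a private mechanism and a non-empty set $A\subseteq\mathcal D$,*
$$1+M(\mathbf P,\mu)\ge\frac{|A|^2}{I_A(\mu)},\qquad\text{where}\quad I_A(\mu)=\sum_y\frac{\sum_{k\in A}p_{ky}^2}{\mu(p_y)}.$$

*Proof:* For any decoder, Cauchy–Schwarz gives
$$|A|^2=\Big(\sum_y\sum_{k\in A}p_{ky}v_k(y)\Big)^2\le I_A(\mu)\,\mathbb E_\mu\|v\|^2.\qquad■$$

**Lemma 3** *In the quadrangle, let $U$ be a set of $\theta N>0$ points or of $\theta N>0$ lines. Let $Z$ count the members of $U$ incident with a uniformly random object of the other kind. Then*
$$\frac1{\Pr[Z>0]}\le1+\frac2{\Delta\theta},\qquad \mathbb E\frac1{1+Z}\le\frac3{\Delta\theta}.$$

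*Proof:* Let $\mathbf X$ be the incidence matrix and $\mathbf J$ the all-ones matrix. In the incidence graph, a point and a line are joined by $2q+1$ walks of length three if they are incident, and by one otherwise. Thus $\mathbf X\mathbf X^{\rm T}\mathbf X=2q\mathbf X+\mathbf J$. It follows that $\mathbf X$ and $\mathbf X^{\rm T}$ have norm at most $\sqrt{2q}$ on vectors with zero sum.

Put $a=\mathbb EZ=\Delta\theta$. Applying the norm bound to $\mathbf 1_U-\theta\mathbf 1$ gives $\operatorname{Var}Z\le2q\theta\le2a$. The first claim follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. For the second, take expectations in the identity
$$\frac1{1+Z}=\frac1{1+a}-\frac{Z-a}{(1+a)^2}+\frac{(Z-a)^2}{(1+a)^2(1+Z)}.$$
The result is at most $1/(1+a)+2a/(1+a)^2\le3/a$. ■

The next lemma shows that no group of points, whatever its size, suits many distributions in $\mathcal F$.

**Lemma 4** *Let $\mu$ be uniform in $\mathcal F$. For every non-empty $T\subseteq A$,*
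$$\mathbb E\,\frac{|T|}{\mu(f_T)}\le192\Delta^3+72\Delta|T|.$$

*Proof:* Put $t=|T|$. Let $U_1$ be the set of lines meeting $T$, and $U_2$ the set of points on those lines. Thus $r\in U_2$ exactly when $r^\perp$ meets $T$. By Lemma 3 and (11), the densities $\theta_1,\theta_2$ of these sets satisfy
$$\frac1{\theta_1}\le1+\frac{2\Delta^2}t,\qquad \frac1{\theta_2}\le1+\frac2{\Delta\theta_1}\le2+\frac{4\Delta}t.$$

Let $H$ count the lines of $U_1$ through $o$, and let $G$ count the points of $U_2$ on $L$. These variables are independent. Every point lies on $L$ or is collinear with a point of $L$, so $1\le G\le\Delta$. Hence
$$\mu_{o,L}(f_T)\ge\frac1{2\Delta}\Big(\frac H\Delta+\frac G{\Delta^2}\Big)\ge\frac{G(1+H)}{2\Delta^3}.$$
Lemma 3 and $1/G\le2/(1+G)$ give
$$\mathbb E\frac1{1+H}\le\min\Big\{1,\frac3\Delta+\frac{6\Delta}t\Big\},\qquad \mathbb E\frac1G\le\frac{24}t+\frac{12}\Delta.$$
Their product is at most
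$$\frac{24}t+\frac{12}\Delta\Big(\frac3\Delta+\frac{6\Delta}t\Big)=\frac{96}t+\frac{36}{\Delta^2}.$$
Multiplying by $2\Delta^3t$ proves the claim. ■

*Proof of Theorem 2(b):* Let $f$ be a column of a private mechanism, and put $\lambda_0=\max_{k\in A}f(k)$. Privacy at the hub gives $\lambda_0\le\Delta f(z)$.

For $0<\lambda\le\lambda_0$, let $T_\lambda=\{k\in A:f(k)\ge\lambda\}$. Admissibility gives $f\ge\lambda f_{T_\lambda}$ everywhere. Therefore
$$\frac{\sum_{k\in A}f(k)^2}{\mu(f)}=\int_0^{\lambda_0}\frac{2\lambda|T_\lambda|}{\mu(f)}\,d\lambda\le2\int_0^{\lambda_0}\frac{|T_\lambda|}{\mu(f_{T_\lambda})}\,d\lambda.$$
By Lemma 4, the average of this quantity over $\mathcal F$ is at most
$$384\Delta^4f(z)+144\Delta\sum_{k\in A}f(k).$$
Now sum over the columns. Since each row sums to one, the average of $I_A(\mu)$ is at most $384\Delta^4+144\Delta N\le528\Delta^4$.

By Markov's inequality, $I_A(\mu)\le1056\Delta^4$ for at least half of $\mathcal F$. For these distributions, Lemma 2 and (11) give
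$$1+M(\mathbf P,\mu)\ge\frac{N^2}{1056\Delta^4}\ge\frac{\Delta^2}{4224}\ge\frac{m^{2/3}}{40000}.$$
The statement about the price follows from part (a) and $M\le R\le M+1$. ■

## VI. Evaluation on Specific Domains

The hard domain is a special construction. With its minimum distance normalized to one, its budget is $\epsilon=\Theta(\log m)$. We now evaluate the price analytically on more familiar domains.

### A. Normed Spaces

**Proposition 3** *If $\mathcal D$ lies in a $D$-dimensional normed space, then for every $\epsilon$ some private mechanism has price at most $128(4e^6)^D$.*

*Proof:* Put $\rho=2D/\epsilon$. Choose a maximal $\rho$-separated set of centers in $\mathcal D$, and form blocks by assigning each value to a nearest center. A block $T$ with center $c$ has $f_T(x)\le e^{2D}e_{xc}$. It also has $f_T(x)\le e^{4D}e_{xk}$ for every $k\in T$.

By comparing volumes, at most $(2j+1)^D$ centers lie within distance $j\rho$ of $x$. Thus
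$$\sum_ce_{xc}\le\sum_{j\ge1}\big((2j+1)e^{-2(j-1)}\big)^D\le4^D.$$
So $w_T=(4e^2)^{-D}$ satisfies (4), and Lemma 1 applies with $K=(4e^6)^D$. ■

In particular, for planar locations the price is bounded independently of $m$ and $\epsilon$.

### B. Hamming Distance

The exponential dependence on dimension is necessary, even at a constant budget.

**Proposition 4** *On $\{0,1\}^D$ with Hamming distance and $\epsilon=\ln(3/2)$, every private mechanism has price $\Omega((72/65)^D)$, and hence $\Omega(m^{0.147})$.*

*Proof:* Every positive admissible $f$ satisfies
$$\sum_kf(k)^2\le\Big(\frac{13}{25}\Big)^D\Big(\sum_kf(k)\Big)^2,\qquad \sum_x\frac1{f(x)}\le\Big(\frac{25}6\Big)^D\frac1{\sum_kf(k)}.$$
Both follow by induction on $D$. The sums $a,b$ of $f$ over two opposite facets have ratio in $[2/3,3/2]$. Hence $a^2+b^2\le\frac{13}{25}(a+b)^2$ and $\frac1a+\frac1b\le\frac{25}{6(a+b)}$.

Multiply the two bounds and sum over the columns. This shows that the average of $I_{\mathcal D}(\delta_x)$ over $x$ is at most $(13/6)^D$. By Lemma 2, some $x$ has $R(\mathbf P,\delta_x)\ge(24/13)^D-1$.

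A designer who knows $x$ can use the spheres around $x$ as blocks. Since $\sum_{i\in\mathbb Z}(2/3)^{|i|}=5$, the weights $1/5$ satisfy (4). Here $u_k=9$ and $f_{T(k)}(x)=e_{xk}$, so (7) gives
$$R^*(\delta_x)\le720\sum_ke_{xk}=720(5/3)^D.$$
Dividing the two bounds proves the claim. ■

### C. Square Matrices

The price bound of Theorem 1 cannot be achieved within the class of matrices considered in [1].

**Proposition 5** *Let $\mathcal D$ be a star with $N=m-1\ge4$ leaves and unit edges, and let $e^\epsilon=N/2$. Every square private mechanism has price at least $N/2304$. Some private mechanism with $2m+1$ outputs has price at most $384$.*

*Proof:* Here $\sum_ke_{xk}\le3$ for all $x$. Singleton blocks of weight $1/3$ therefore satisfy Lemma 1 with $K=3$, which proves the second claim. For a leaf $x$, (8) and $u_k\le4$ give
$$R^*(\delta_x)\le96\cdot4\Big(\frac2N+\frac4N\Big)=\frac{2304}N.$$

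Now let $\mathbf P$ be square and private. If it is singular, its price is infinite. Otherwise, let $A$ be the set of leaves, $z$ the center, and $\mu$ uniform on $A$. Then
$$I_A(\mu)\le N\sum_y\max_{k\in A}p_{ky}\le Ne^\epsilon\sum_yp_{zy}=N^2/2.$$
Lemma 2 gives $M(\mathbf P,\mu)\ge1$. The decoder is unique, so $M(\mathbf P,\cdot)$ is linear. Hence some leaf has $R(\mathbf P,\delta_x)=M(\mathbf P,\delta_x)\ge1$. ■

## VII. Conclusion and Future Work

For non-interactive unbiased frequency estimation under local $d$-privacy, with sampling error included, not knowing the distribution costs a factor $\Theta(m^{2/3})$ on the worst metric. An explicit mechanism attains this order on every metric. The cost is bounded in fixed dimension and can be polynomial for Hamming distance. Restricting to square matrices can raise it to $\Omega(m)$.

We have not determined the exponent for Euclidean domains of unbounded dimension. It also remains open how quickly the price falls when the designer receives limited side information or a small private pilot sample.

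## References

[1] X. Gu, M. Li, Y. Cao, and L. Xiong, "Supporting both range queries and frequency estimation with local differential privacy," in *IEEE CNS*, 2019.

[2] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *PETS*, 2013.

[3] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," in *ACM CCS*, 2013.

[4] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," arXiv:1702.00610, 2017.

[5] M. Pan, "Strict optimality of frequency and distribution estimation under local differential privacy," arXiv:2603.11523, 2026.

[6] M. S. Alvim, K. Chatzikokolakis, C. Palamidessi, and A. Pazii, "Metric-based local differential privacy for statistical applications," arXiv:1805.01456, 2018.

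[7] Z. Xiang, B. Ding, X. He, and J. Zhou, "Linear and range counting under metric-based local differential privacy," arXiv:1909.11778, 2019.

[8] J. Imola, A. Roy Chowdhury, and K. Chaudhuri, "Metric differential privacy at the user-level via the earth mover's distance," arXiv:2405.02665, 2024.

[9] J. C. Duchi and F. Ruan, "The right complexity measure in locally private estimation: It is not the Fisher information," arXiv:1806.05756, 2018.

[10] L. Steinberger, "Efficiency in local differential privacy," arXiv:2301.10600, 2023.

[11] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," in *ACM STOC*, 2009.

[12] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," in *IEEE FOCS*, 2010.

[13] N. Fernandes, A. McIver, C. Palamidessi, and M. Ding, "Universal optimality and robust utility bounds for metric differential privacy," in *IEEE CSF*, 2022.

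[14] E. ElSalamouny, K. Chatzikokolakis, and C. Palamidessi, "Generalized differential privacy: Regions of priors that admit robust optimal mechanisms," in *Horizons of the Mind*, Springer, 2014.

[15] J. Acharya, Z. Sun, and H. Zhang, "Hadamard response: Estimating distributions privately, efficiently, and with little communication," in *AISTATS*, 2019.

[16] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Annals of Mathematical Statistics*, vol. 22, 1951.

[17] R. M. Tanner, "Explicit concentrators from generalized N-gons," *SIAM Journal on Algebraic and Discrete Methods*, vol. 5, 1984.

[18] S. E. Payne and J. A. Thas, *Finite Generalized Quadrangles*, 2nd ed. European Mathematical Society, 2009.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A: The Square Mechanisms in Theorem 2(a)

*Proof:* Start with the block mechanism of Section V-B. Divide its outputs into $|\Pi|+1$ groups $Y$, one for each block and one for $\bot$. The number of padding values is at least
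$$3\Delta^3-3N-1=6\Delta^2-6\Delta-1\ge6\Delta+4\ge|\Pi|+1.$$
Assign to each group $Y$ its own padding value $a_Y$, which reports a uniform element of $Y$. Every other padding value reports its own new output with probability one. The resulting stochastic matrix $\bar{\mathbf P}$ is $m\times m$.

For $k\in\mathcal D_0$, extend $v_k$ by zero on the new outputs. Its expectation at every padding value is zero, because the cosine vectors have mean zero. Let $\pi_{kY}$ be the probability that $k$ reports an element of $Y$, and put
$$v_{a_Y}=\mathbf 1_Y-\sum_{k\in\mathcal D_0}\pi_{kY}v_k.$$
This has expectation one at $a_Y$ and zero at every other value. Decode each remaining padding value by the indicator of its output, which vanishes under $\mu$. We obtain a decoder, so $\bar{\mathbf P}$ is invertible.

Since $\sum_Y\pi_{kY}^2\le1$, (7) and (12) give
$$\sum_Y\mathbb E_\mu v_{a_Y}^2\le2+2\sum_Y\mathbb E_\mu\Big(\sum_k\pi_{kY}v_k\Big)^2\le2+2W_0.$$
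Hence $1+M(\bar{\mathbf P},\mu)\le2+3W_0\le10370$.

Finally, put $\mathbf P=(1-\eta)\bar{\mathbf P}+\eta\mathbf J/m$, where $\mathbf J$ is the all-ones matrix. Matrix inversion is continuous and $\mathcal F$ is finite. So one sufficiently small $\eta>0$ gives $M(\mathbf P,\mu)\le11000$ for every $\mu\in\mathcal F$ and its corresponding matrix.

The columns of $\mathbf P$ are admissible on $\mathcal D_0$, and all entries lie in $[\eta/m,1]$. Give each padding edge length $\lceil\log_\Delta(m/\eta)\rceil$. Distances within $\mathcal D_0$ are unchanged, and every privacy constraint involving a padding value holds. ■

## Appendix B: Non-Linear Estimators and User-Specific Mechanisms

**Proposition 6** *Suppose the values are drawn independently from $\mu$, and user $t$ applies a private mechanism $\mathbf P^{(t)}$ fixed in advance. Let $\mathbf P$ be the private mechanism that picks a uniform $t$ and reports it together with an output of $\mathbf P^{(t)}$. If $\hat\mu(y_1,\dots,y_n)$ is unbiased for all distributions, then for every $\mu$,*
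$$\mathbb E\|\hat\mu-\mu\|^2\ge R(\mathbf P,\mu)/n.$$

*Proof:* Fix $\mu$ and put $\phi_t(y)=\mathbb E[\hat\mu\mid y_t=y]-\mu$. Differentiate the unbiasedness identity along $(1-\eta)\mu+\eta\delta_x$ at $\eta=0$. This gives
$$\sum_t\sum_yp^{(t)}_{xy}\phi_t(y)=\delta_x-\mu.$$
Thus $v(t,y)=\mu+n\phi_t(y)$ is a decoder for $\mathbf P$. By independence, $\sum_t\phi_t(y_t)$ is the orthogonal projection of $\hat\mu-\mu$ onto sums of functions of single reports. Therefore
$$\mathbb E\|\hat\mu-\mu\|^2\ge\sum_t\mathbb E\|\phi_t(y_t)\|^2=\frac1n\,\mathbb E_\mu\|v-\mu\|^2\ge\frac{R(\mathbf P,\mu)}n.\qquad■$$

Since $\mathbf P$ does not depend on $\mu$, Theorem 2(b) applies to it.
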